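# Efficient Inference after Isotropic Adaptive Experiments in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Wald inference for a linear functional after a linear bandit experiment with Gaussian noise, when the dimension $d$ grows with the horizon $T$. For any experiment that treats all directions alike, we show that the effect of adaptivity is confined to the direction of the signal. There it creates a bias, which a rescaled ridge estimator removes without knowledge of the policy. Away from that direction, the estimator is asymptotically normal under a condition on the spectrum of the design, with no stability assumption. In well-conditioned designs, directional stability at any rate makes it efficient for every target.

For LinUCB on the unit ball with its usual bonus, we prove efficiency for $d$ up to $\sqrt T$, ignoring logarithms. The previous guarantee needed a much larger bonus and $d=O(T^{1/20})$. The classical one-step estimator fails beyond $d\approx T^{1/4}$, although the design remains directionally stable. We also obtain valid intervals after uninflated Thompson sampling, and efficient intervals after every isotropic no-regret algorithm with Gaussian contexts and $d=o(T)$.

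## 1 Introduction

Least squares is asymptotically normal after an adaptive experiment if the design matrix is close to a deterministic one (Lai and Wei, 1982). Shen et al. (2026) observed that a scalar target needs this in one direction only. They called the condition *directional stability*, derived the corresponding efficiency bound, and gave conditions under which the one-step estimator attains it.

Their aim includes growing dimension, but there the remainder condition is restrictive. It multiplies the stability error by the estimation error of the entire coefficient vector. Without further structure, this asks for stability at rate $o(d^{-1/2})$. The factor $\sqrt d$ reflects a real difficulty, since an adaptive design can place the error of all coordinates on a single one (Khamaru et al., 2021; Lattimore, 2023).

Standard algorithms have a property that those constructions lack. LinUCB, Thompson sampling and the greedy rule have no preferred coordinate system. If the action set or context distribution has none either, we call the experiment *isotropic*.

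**Main message: symmetry reduces adaptivity to one dimension.** The law of an invariant statistic depends on the parameter only through its norm. The Gaussian posterior formula, which is valid under any policy, can therefore be transferred to each fixed parameter at a cost of $\sqrt{\log T}$. Orthogonally to the signal, the estimation error is spherically symmetric and its length can be estimated. Along the signal, least squares has a bias, which can also be estimated.

**Relation to prior work.** Online debiasing restores normality under general policies by changing the estimating equations (Deshpande et al., 2018; Khamaru et al., 2021). Lin et al. (2023) allow $d^2\log^2T=o(T)$ when only one coordinate is adaptive. Fan et al. (2025) and Liu et al. (2026) prove normality after LinUCB by identifying the limiting design, and Wang et al. (2026) study post-bandit bias. Güçlü et al. (2026) study the growth of the design on spherical action sets. For high-dimensional Gaussian bandits, Manikantan and Bhattacharjee (2026) study spectra and Singhvi et al. (2026) study Bayes regret.

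We borrow two ideas. Posterior calculations and Stein's identity have long been used to obtain prior-averaged guarantees after sequential designs (Woodroofe and Coad, 1997; see also Du et al., 2025). Rotational invariance is used for i.i.d. designs to split an estimator into a multiple of the signal and a spherical error (El Karoui et al., 2013; Sur and Candès, 2019). Our contribution is to determine both parts for adaptive data, at every fixed nonzero parameter.

**Application to LinUCB.** Building on Fan et al. (2025), Shen et al. require a bonus $\gamma\gtrsim d^{5/2}$ with $\gamma^8=o(T)$. We require $\gamma\gg\sqrt d$, $\gamma^2d\log^2T=o(T)$ and $d\gg\log T$. Our result covers every target whose angle with the line of the signal is bounded below. The regret is asymptotically $\gamma\sqrt{dT/2}$, so our range extends to within a logarithm of linear regret.

The results are organized as follows.

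- **Concentration.** The standardized ridge error satisfies Gaussian concentration, even for data-dependent test functions (Section 2).
- **Normality without stability.** We construct the estimator, prove a central limit theorem, and identify the bias of least squares. We apply these results to LinUCB and Thompson sampling (Sections 3–4).
- **Efficiency without a rate.** Directional stability at any rate suffices in well-conditioned isotropic designs (Section 5).

### 1.1 Data and Statistical Models

**Data.** In round $t\le T$, the algorithm chooses a feature vector $x_t\in\mathbb R^d$, $d\ge2$, using the past, fresh contexts and its own randomness. It observes
$$Y_t=x_t^\top\beta+\varepsilon_t .$$
Given the past, the current context and $x_t$, the noise $\varepsilon_t$ is $\mathcal N(0,1)$. Any known variance reduces to this case. Later features may depend on $\varepsilon_t$. Neither the algorithm nor the law of the contexts depends on $\beta$.

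Write $D=(x_t,Y_t)_{t\le T}$ and
$$\Lambda=\sum_tx_tx_t^\top,\qquad \theta=\sum_tx_tY_t,\qquad S=\theta-\Lambda\beta=\sum_tx_t\varepsilon_t .$$
A subscript $t$ restricts these sums to the first $t$ rounds. The law $\mathbb P_b$ of $D$ at parameter $b$ satisfies
$$\frac{d\mathbb P_b}{d\mathbb P_0}=\exp\left(b^\top\theta-\tfrac12b^\top\Lambda b\right).\tag{1}$$

**Statistical models.** For an orthogonal matrix $O$, let $OD=(Ox_t,Y_t)_{t\le T}$. The next assumption is in force throughout.

**Assumption 1 (Isotropy).** If $D\sim\mathbb P_b$, then $OD\sim\mathbb P_{Ob}$, for every $b$ and every orthogonal $O$.

On the unit ball, or with rotation-invariant contexts, any algorithm satisfies Assumption 1 when run in a uniformly random orthonormal frame. For LinUCB, Thompson sampling and the greedy rule, the frame affects only tie-breaking.

### 1.2 Sequence of Target Estimands

The target is $\Psi=\nu^\top\beta$. The dimension, the algorithm and the deterministic vectors $\nu,\beta\ne0$ may all depend on $T$.

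**Notation.** We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|v\|_A^2=v^\top Av$. Put
$$r=|\beta|,\qquad e=\beta/r,\qquad P=I-ee^\top .$$
For random $Y\ge0$, the statement $X=O_p(Y)$ means $|X|\le Y\cdot O_p(1)$, and likewise for $o_p$. The symbol $\sim$ between numbers means that their ratio tends to one in probability. Constants $c,C>0$ may change between occurrences.

**Canonical gradient and directional stability.** Let $\bar\Lambda=\mathbb E\Lambda$. In our notation, the canonical gradient of Shen et al. is $\nu^\top\bar\Lambda^{-1}S$ and their efficiency bound is $\nu^\top\bar\Lambda^{-1}\nu$. We use the scale-free form of their stability condition.

**Definition 1.** The design is *directionally stable* with deterministic direction $w=w_T$ if $\nu^\top w>0$ and
$$\|\Lambda^{-1}\nu-w\|_\Lambda^2=o_p(\nu^\top w).$$

## 2 Concentration under Isotropy

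For a penalty $k>0$, define
$$G_k=(\Lambda+kI)^{-1},\qquad m_k=G_k\theta,\qquad d_{\rm eff}(k)=\operatorname{Tr}(\Lambda G_k),\qquad \rho_k=d_{\rm eff}(k)/d .$$
The penalty $\kappa=d/r^2$ plays a special role. We write $G,m,\rho$ for the values at $k=\kappa$, and set
$$\tau=\operatorname{Tr}G,\qquad g=G^{-1/2}(m-\beta).$$

**Theorem 1 (Concentration at a fixed parameter).** Let $f(D,z)$ be measurable and 1-Lipschitz in $z$, with $f(OD,Oz)=f(D,z)$ for all orthogonal $O$. Let $\bar f(D)$ be its mean over $z\sim\mathcal N(0,I)$. There is an absolute constant $C$ such that, for all $L>0$ and $y\ge0$,
$$\mathbb P_\beta\left\{|f(D,g)-\bar f(D)|>y+1,\ e^\top\Lambda e\le L\right\}\le C(1+L/\kappa)^{1/4}\exp(-y^2/4).$$

The proof is in Appendix A. From now on, $L=L_T$ is deterministic with $\mathbb P_\beta(e^\top\Lambda e\le L)\to1$, and
$$\ell=\log(3+L/\kappa).$$
In all our examples $\ell=O(\log T)$.

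For instance, suppose $v(OD)=Ov(D)$, as for an action recommended at the end of the experiment. Theorem 1 gives $v^\top(m-\beta)=O_p(\sqrt\ell\,\|v\|_G)$. The general bound of Abbasi-Yadkori et al. (2011) has $\sqrt{d\log T}$ in place of $\sqrt\ell$.

## 3 Rescaled Ridge Estimator

Theorem 1 suggests that $m$ is nearly orthogonal to $m-\beta$ and that $|m-\beta|^2\approx\tau$. These relations give $\beta^\top m\approx r^2-\tau=\rho r^2$. Whatever the policy, ridge regression with penalty $\kappa$ thus shrinks the signal by about $\rho$. We undo the shrinkage by setting
$$\widetilde\beta_k=\frac{m_k}{\rho_k},\qquad \widetilde\Psi_k=\nu^\top\widetilde\beta_k,\qquad s_k^2=\frac{\nu^\top G_k\nu}{\rho_k}.$$

To estimate $\kappa$, let $\widehat\kappa$ be the smallest positive solution of
$$k\,|m_k|^2=d_{\rm eff}(k),\tag{2}$$
with $\widehat\kappa=1$ if there is none. This is the evidence equation of MacKay (1992). Our estimator and standard error are
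$$\widetilde\Psi=\widetilde\Psi_{\widehat\kappa},\qquad \widehat s=s_{\widehat\kappa}.$$
They depend on the data only through $(\Lambda,\theta)$ and have no tuning parameter.

## 4 Asymptotic Analysis

Define the stable rank of $G$ and the share of the variance due to the signal direction by
$$N=\frac{\|G\|_F^2}{\|G\|^2},\qquad \chi^2=\frac{(\nu^\top e)^2\,e^\top Ge}{\nu^\top G\nu}.$$

**Theorem 2 (Normality without stability).** Suppose $\rho^2N/\ell\to\infty$ in probability. Then there are random variables $\xi\Rightarrow\mathcal N(0,1)$ such that
$$\frac{\widetilde\Psi_\kappa-\Psi}{s_\kappa}=\xi+O_p\left(\chi\sqrt{\ell/\rho}\right)+o_p(1).$$
If also $\mathbb P_\beta\{\lambda_{\min}(\Lambda)\ge6\kappa\}\to1$, then $\widehat s\sim s_\kappa$, and an expansion of the same form holds for $(\widetilde\Psi-\Psi)/\widehat s$.

The hypothesis says that uncertainty is spread over many directions. No function of the design has to converge. The feasible Wald statistic is $O_p(\sqrt\ell)$ for every target, and it is asymptotically standard normal when $\chi^2\ell=o_p(1)$.

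*Proof sketch.* The direction of $Pm$ is exactly uniform in $e^\perp$. Theorem 1 gives $|Pm|^2\sim\rho\tau$, which produces $\xi$. It also bounds $e^\top m-\rho r$, which produces the second term. Appendix B has the full proof, together with that of the next result.

Let $\widehat\beta=\Lambda^{-1}\theta$ be the least squares estimator, and put $\epsilon=\kappa/\lambda_{\min}(\Lambda)$.

**Proposition 1 (Bias of least squares).** If $\epsilon(1+\ell/d)=o_p(1)$, then
$$\nu^\top\widehat\beta-\widetilde\Psi_\kappa=-\frac{\Psi}{r^2}\left(\operatorname{Tr}\Lambda^{-1}-d\,e^\top\Lambda^{-1}e\right)+o_p\left(\epsilon|\Psi|+\frac{|\nu|}{\sqrt{\lambda_{\min}(\Lambda)}}\right).$$
If $r=O(1)$, the same holds for the one-step estimator of Shen et al. with their Riesz penalty $1/T$ and any outcome penalty.

**Instantiation under LinUCB and Thompson sampling.** Let the action set be the unit ball.

- *LinUCB* uses $V_t=I+\Lambda_t$ and a bonus $\gamma=\gamma_T$. It chooses $x_{t+1}$ to maximize $x^\top V_t^{-1}\theta_t+\gamma\|x\|_{V_t^{-1}}$.
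- *Thompson sampling* with prior $\mathcal N(0,I/d)$ uses $V_t=dI+\Lambda_t$. It draws $b_t\sim\mathcal N(V_t^{-1}\theta_t,V_t^{-1})$ and plays $x_{t+1}=b_t/|b_t|$.

**Theorem 3 (Unit ball).** Suppose that $r$ stays in a compact subset of $(0,\infty)$, that $d/\log T\to\infty$, and that $|\nu^\top e|=O(|P\nu|)$.

(a) Run LinUCB with $\gamma^2/d\to\infty$ and $\gamma^2d\log^2T=o(T)$, and put $\lambda=(\gamma/r)\sqrt{2T/d}$. The design is directionally stable with $w=\bar\Lambda^{-1}\nu$, and
$$\frac{\widetilde\Psi-\Psi}{\widehat s}\Rightarrow\mathcal N(0,1),\qquad \widehat s^{\,2}\sim\nu^\top\bar\Lambda^{-1}\nu\sim\frac{|P\nu|^2}{\lambda}.$$
The regret satisfies $\sum_t(r-x_t^\top\beta)\sim\gamma\sqrt{dT/2}$. For some $\xi\Rightarrow\mathcal N(0,1)$,
$$\frac{\nu^\top\widehat\beta-\Psi}{\widehat s}=\xi-(1+o_p(1))\,\frac{\nu^\top e}{|P\nu|}\left(\frac{d^5}{2r^2\gamma^2T}\right)^{1/4}.\tag{3}$$

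(b) Run Thompson sampling with $d\log T=o(\sqrt T)$. Then $(\widetilde\Psi-\Psi)/\widehat s\Rightarrow\mathcal N(0,1)$. The least squares statistic is shifted by a term of exact order $dT^{-1/4}|\nu^\top e|/|P\nu|$.

Part (a) holds along every sequence of parameters meeting its conditions. This includes the least favorable local alternatives $\beta+hw/\sqrt{\nu^\top w}$. Hence $\widetilde\Psi$ is regular and attains the efficiency bound.

With the usual bonus $\gamma\asymp\sqrt{d\log T}$, the result applies for $\log T\ll d\ll\sqrt T/\log^{3/2}T$. For a target at a fixed oblique angle to $\beta$, equation (3) shows that the one-step statistic is asymptotically standard normal exactly when $d=o((T\log T)^{1/4})$. For $d$ of larger order, its coverage tends to zero. Appendix C proves Theorem 3.

**Remark 1 (Targets parallel to the signal).** Some restriction on the angle is needed in part (a). Inequality (8) below gives $Te^\top\Lambda^{-1}e\ge(1-o_p(1))d^2/(2\gamma^2)$, whereas $Te^\top\bar\Lambda^{-1}e\to1$. So directional stability with $w=\bar\Lambda^{-1}\nu$ fails for $\nu=e$ when $\gamma=o(d)$. Theorem 2 still bounds our error by $O_p(\sqrt{\log T})$ standard errors.

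## 5 Efficiency Theory

When all directions receive comparable information, the signal direction contributes to the limiting variance. Directional stability controls that contribution, with no logarithmic loss.

**Theorem 4 (Directional stability at any rate).** Suppose there are a deterministic $a=a_T$ and a constant $C_0$ such that
$$\mathbb P_\beta\left\{C_0^{-1}aI\preceq\Lambda\preceq C_0aI\right\}\to1,\qquad d=o(r^2a).$$
If the design is directionally stable with direction $w$, then
$$\widetilde\Psi-\Psi=w^\top S+o_p\left(\sqrt{\nu^\top w}\right),\qquad \widehat s^{\,2}\sim\nu^\top w,\qquad \frac{\widetilde\Psi-\Psi}{\widehat s}\Rightarrow\mathcal N(0,1).$$
In particular, if $w=\bar\Lambda^{-1}\nu$, then $\widetilde\Psi$ is asymptotically linear in the canonical gradient and is efficient.

*Proof sketch.* Invariant statistics have the same law when $\beta$ is drawn uniformly from its sphere. We apply Bochner's identity to the posterior on that sphere. It bounds the second moment of the centered remainder by the mean squared stability error, with no factor $d$. Appendix D gives the details.

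**Instantiation with Gaussian contexts.** Fix $K\ge2$. In each round the algorithm sees $K$ independent $\mathcal N(0,I_d)$ feature vectors and chooses one. Let $c_K$ be the second moment of the maximum of $K$ independent standard normal variables. Then $c_2=1$, and $c_K>1$ for $K\ge3$.

**Theorem 5 (Gaussian contexts).** Let $r$ stay in a compact subset of $(0,\infty)$, let $|\nu|=1$, and consider any isotropic algorithm.

(a) Suppose $d=o(T)$ and the expected regret is $o(T)$. For every sequence of targets, $\widetilde\Psi$ is efficient, $(\widetilde\Psi-\Psi)/\widehat s\Rightarrow\mathcal N(0,1)$, and
$$T\widehat s^{\,2}\sim|P\nu|^2+(\nu^\top e)^2/c_K .$$
Moreover,
$$\nu^\top\widehat\beta-\widetilde\Psi=-\left(1-c_K^{-1}+o_p(1)\right)\frac{d\,\Psi}{r^2T}+o_p(T^{-1/2}).$$

(b) There is $c>0$, depending only on $K$ and the range of $r$, with the following property. If $\log T\ll d\le cT$ and $(\nu^\top e)^2\log(3+T/d)\to0$, then $(\widetilde\Psi-\Psi)/\widehat s\Rightarrow\mathcal N(0,1)$.

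(c) If $cT\le d=o(T^2)$ and $(\nu^\top e)^2=o(T/d)$, then $(\widetilde\Psi_\kappa-\Psi)/s_\kappa\Rightarrow\mathcal N(0,1)$.

Parts (b) and (c) assume nothing about regret. Part (c) requires $r$ to be known. It gives normality for $d\gg T$, the regime in which Shen et al. conjectured that regularization would help. The proof is in Appendix E.

**Remark 2 (Optimality without stability).** Under the prior $\mathcal N(0,I/\kappa)$, the target has a Gaussian posterior with variance $\nu^\top G\nu$. Hence no interval of half-width $z\sqrt{\nu^\top G\nu}$ has prior-averaged coverage above $\mathbb P(|\mathcal N(0,1)|\le z)$. In this averaged sense, the intervals of Theorem 2 cannot be shortened when $\rho\to1$.

## 6 Discussions

In high dimensions, stability and the validity of the one-step estimator separate. LinUCB can be directionally stable while that estimator is biased by many standard errors. Conversely, a corrected estimator can be normal without any limit theorem for the design.

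Our proofs use Gaussian noise of known variance and exact rotational symmetry. We have not shown that the conclusions survive without them. We also leave open the limit law on the ball for targets nearly parallel to $\beta$, and whether Thompson sampling attains $\nu^\top\bar\Lambda^{-1}\nu$. Models with a separate coefficient vector for each arm are a natural next case, since their invariant laws depend only on the Gram matrix of those vectors.

# Appendix

- Appendix A proves the concentration theorem.
- Appendix B analyzes the estimator and the bias of least squares.
- Appendix C treats LinUCB and Thompson sampling.
- Appendix D proves efficiency under directional stability.
- Appendix E treats Gaussian contexts.

## A Concentration under isotropy

A 1-Lipschitz function of a standard Gaussian vector has variance at most one. It differs from its mean by more than $y$ with probability at most $2\exp(-y^2/2)$. We use these two standard facts here and in Appendix B.

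*Proof of Theorem 1.* Keep $\kappa=d/r^2$ fixed. For $b\in\mathbb R^d$, let
$$E_b=\left\{|f(D,G^{-1/2}(m-b))-\bar f(D)|>y\right\}.$$
By isotropy, $\mathbb P_b(E_b)$ depends only on $|b|$. Call it $p(|b|)$.

Under the prior $\pi=\mathcal N(0,I/\kappa)$, equation (1) shows that the posterior is $\mathcal N(m,G)$. Gaussian concentration, applied conditionally on $D$, gives
$$\int p(|b|)\,\pi(db)\le2\exp(-y^2/2).\tag{4}$$

Let $E$ be the event in the theorem. Put $\eta=(L+\kappa)^{-1/2}$, and take $b=\beta+he$ with $0\le h\le\eta$. On $E$ we have $|G^{-1/2}(b-\beta)|\le1$, so $E\subset E_b$. Also, by (1),
$$\left(\frac{d\mathbb P_\beta}{d\mathbb P_b}\right)^2=\frac{d\mathbb P_{\beta-he}}{d\mathbb P_b}\,\exp(h^2e^\top\Lambda e).$$
The exponential factor is at most $3$ on $E$. Cauchy–Schwarz now yields
$$\mathbb P_\beta(E)^2\le3\,p(r+h)\qquad(0\le h\le\eta).$$

Under $\pi$, the variable $\sqrt\kappa\,|b|$ has the chi distribution with $d$ degrees of freedom. By Stirling's formula, its density is bounded below on $[\sqrt d,\sqrt d+1]$ by an absolute constant. Since $\sqrt\kappa\,r=\sqrt d$ and $\sqrt\kappa\,\eta\le1$,
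$$\pi(r\le|b|\le r+\eta)\ge c(1+L/\kappa)^{-1/2}.$$
Restricting the integral in (4) to this shell and taking square roots proves the theorem. ∎

## B Asymptotic analysis of the estimator

Write $G_{ee}=e^\top Ge$, and define
$$Q=|m-\beta|^2-\tau,\qquad R=\beta^\top(m-\beta)+\tau .$$
We have $m-\beta=G(S-\kappa\beta)$ and $\rho=1-\tau/r^2$. In particular $\tau\le r^2$. Expanding the definitions gives
$$e^\top m=\rho r+\frac Rr,\qquad |m|^2=\rho r^2+Q+2R,\qquad |Pm|^2=\rho\tau+Q+\frac{2\tau R-R^2}{r^2}.\tag{5}$$

The law $\mathbb P_\beta$ is invariant under orthogonal maps fixing $e$. So if a vector $v(D)$ is equivariant under these maps, then
$$\nu^\top Pv=\frac{|P\nu|\,|Pv|}{\sqrt{d-1}}\,\xi,\tag{6}$$
where $\xi/\sqrt{d-1}$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. If $Pv$ or $P\nu$ vanishes, take $\xi$ independent of the data. We have $\mathbb E\xi^2=1$, and $\xi\Rightarrow\mathcal N(0,1)$ if $d\to\infty$.

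**Lemma 1.** The following bounds hold:
$$Q=O_p\left(\sqrt\ell\,\|G\|_F+\ell\|G\|\right),\tag{7}$$
$$\left(m^\top Gm+\|G\|_F^2\right)^{1/2}\le r\sqrt{G_{ee}}+O_p\left(\sqrt\ell\,\|G\|\right),\tag{8}$$
$$|Q|+|R|=O_p\left(r\sqrt{\ell G_{ee}}+\ell\|G\|\right).\tag{9}$$

*Proof.* We apply Theorem 1 to three invariant functions.

First, let $f(D,z)$ be the distance from $z$ to
$$A=\left\{z:\ |z^\top Gz-\tau|\le3\|G\|_F,\ |Gz|\le2\|G\|_F\right\}.$$
By Chebyshev's inequality, $A$ has Gaussian measure at least $1-2/9-1/4>1/2$. Thus $f$ has median zero, and $\bar f\le1$. Theorem 1 gives $g=z+h$ with $z\in A$ and $|h|=O_p(\sqrt\ell)$. Since $Q=g^\top Gg-\tau$,
$$|Q|\le(3+4|h|)\|G\|_F+|h|^2\|G\|.$$
This proves (7).

Second, let $f(D,z)=|G^{1/2}m-Gz|/\|G\|$. Its Gaussian second moment is $(m^\top Gm+\|G\|_F^2)/\|G\|^2$ and its variance is at most one. Its value at $g$ is $r\sqrt{G_{ee}}/\|G\|$. This proves (8).

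Third, let $f(D,z)=m^\top G^{1/2}z/\|m\|_G$, with $f=0$ if $m=0$. Then
$$R+Q=m^\top(m-\beta)=O_p(\sqrt\ell\,\|m\|_G).$$
Together with (7) and (8), this proves (9). ∎

**Lemma 2.** There are absolute constants $c,C$ such that, if $\epsilon\le1/6$ and $|Q|+|R|\le cr^2$, then
$$\left|\log\frac{\widehat s}{s_\kappa}\right|\le\left|\log\frac{\widehat\kappa}{\kappa}\right|\le C\,\frac{|Q|+|R|}{r^2},\qquad |\widetilde\beta_{\widehat\kappa}-\widetilde\beta_\kappa|\le C\epsilon\,\frac{|Q|+|R|}{r}.$$

*Proof.* Let a prime denote differentiation in $\log k$. Then $m_k'=-kG_km_k$. Both $-(\log\rho_k)'$ and $-(\log\nu^\top G_k\nu)'$ lie in $[0,k\|G_k\|]\subset[0,1]$. This gives the first inequality.

Put $\psi(k)=k|m_k|^2/d_{\rm eff}(k)$. For $k\le2\kappa$ we have $k\|G_k\|\le\min(1/4,2\epsilon)$, so
$$(\log\psi)'\ge1-2k\|G_k\|\ge\tfrac12 .$$
By (5), $\psi(\kappa)=1+(Q+2R)/(\rho r^2)$, where $\rho\ge6/7$. For small $c$, equation (2) therefore has exactly one root in $(0,2\kappa]$. This root satisfies $|\log(\widehat\kappa/\kappa)|\le2|\log\psi(\kappa)|$, which gives the second inequality.

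Finally, $|\widetilde\beta_k'|\le4\epsilon|\widetilde\beta_k|$ on this interval, and $|\widetilde\beta_\kappa|\le2r$. Integrating between $\kappa$ and $\widehat\kappa$ gives the last bound. ∎

*Proof of Theorem 2.* Put $\delta=\sqrt{\ell/N}$, so that $\delta=o_p(\rho)$. The hypothesis forces $d\to\infty$. Since $\|G\|_F^2\le\tau\|G\|$,
$$\|G\|\le\tau/N,\qquad \|G\|_F\le\tau/\sqrt N .$$

**Step 1: the two components of the error.** Lemma 1 and $\tau\le r^2$ give
$$Q=O_p(\delta\tau),\qquad |Q|+|R|=O_p(\delta r\sqrt\tau).\tag{10}$$
Also $\sqrt\ell\,\|G\|=\delta\|G\|_F$. Hence (8) gives $\|G\|_F\le(1+o_p(1))r\sqrt{G_{ee}}$, and (9) becomes
$$|Q|+|R|=O_p\left(r\sqrt{\ell G_{ee}}\right).\tag{11}$$
Substituting (10) and (11) into (5), we obtain
$$|P\widetilde\beta_\kappa|^2\sim\tau/\rho,\qquad e^\top(\widetilde\beta_\kappa-\beta)=O_p\left(\sqrt{\ell G_{ee}}/\rho\right).\tag{12}$$

**Step 2: the standard error.** By isotropy, we may replace $P\nu/|P\nu|$ by an independent uniform unit vector $U\in e^\perp$ when computing the joint law of $\nu^\top G\nu$, $G_{ee}$ and $\tau$.

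Given $G$, the variable $U^\top GU$ has mean $(\tau-G_{ee})/(d-1)$ and variance at most $2\|G\|_F^2/(d-1)^2$. So $U^\top GU\sim\tau/d$. The second moment of $e^\top GU$ is at most $G_{ee}\|G\|/(d-1)=o_p(G_{ee}\tau/d)$. Therefore
$$\nu^\top G\nu\sim(\nu^\top e)^2G_{ee}+|P\nu|^2\tau/d.\tag{13}$$

**Step 3: conclusion.** Equations (6), (12) and (13) give
$$\frac{\nu^\top P\widetilde\beta_\kappa}{s_\kappa}=\xi\sqrt{1-\chi^2+o_p(1)},\qquad \frac{(\nu^\top e)\,e^\top(\widetilde\beta_\kappa-\beta)}{s_\kappa}=O_p\left(\chi\sqrt{\ell/\rho}\right).$$
The first expression is $\xi+O_p(\chi)+o_p(1)$. Adding the two proves the expansion.

If $\epsilon\le1/6$ with probability tending to one, Lemma 2 applies by (10). It shows that $\widehat s\sim s_\kappa$. By (10) and (11), it also shows that $|\widetilde\beta_{\widehat\kappa}-\widetilde\beta_\kappa|$ is both $o_p(\sqrt\tau)$ and $O_p(\sqrt{\ell G_{ee}})$. Thus (12) holds for $\widetilde\beta_{\widehat\kappa}$. This vector is equivariant, so Step 3 applies to it. ∎

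*Proof of Proposition 1.* Theorem 1 with $f=|z|$ gives $|g|=O_p(\sqrt{d+\ell})$. Since $\|G\|\le\epsilon r^2/d$, it follows that $|m-\beta|=o_p(r)$. Also $\rho\sim1$ and $\tau\sim\operatorname{Tr}\Lambda^{-1}\le\epsilon r^2$.

Consider the equivariant vector
$$v=\widehat\beta-\widetilde\beta_\kappa=\left(\kappa\Lambda^{-1}-\frac{\tau}{\rho r^2}I\right)m .$$
The matrix in parentheses has norm $O_p(\epsilon)$. Hence $|v|=O_p(\epsilon r)$ and
$$e^\top v=\frac{d\,e^\top\Lambda^{-1}e-\operatorname{Tr}\Lambda^{-1}}{r}+o_p(\epsilon r).$$
By (6),
$$\nu^\top Pv=O_p\left(|\nu|\epsilon r/\sqrt d\right)=O_p\left(|\nu|\sqrt{\epsilon/\lambda_{\min}(\Lambda)}\right).$$
This proves the expansion.

The one-step estimator built from a ridge fit $m_k$ and Riesz penalty $1/T$ equals
$$\nu^\top\widehat\beta+\nu^\top(\Lambda+I)^{-1}(m_k-\widehat\beta).$$
Its second term is at most $|\nu||\widehat\beta|/\lambda_{\min}(\Lambda)$ in absolute value. When $r=O(1)$, this is absorbed by the remainder. ∎

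## C LinUCB and Thompson sampling

We prove Theorem 3. Both algorithms play unit vectors, so we take $L=T$. Constants may depend on the range of $r$.

### C.1 Common bounds

Apply Theorem 1 with $f=|z|$ at each horizon $t\le T$, and take a union bound. Since $d\gg\log T$, with probability at least $1-1/T$ the standardized error has norm at most $2\sqrt d$ at all these horizons. Using $g=G^{1/2}(S-\kappa\beta)$ and $|G^{1/2}\kappa\beta|\le\sqrt d$, we get
$$\|S_t\|_{(\Lambda_t+\kappa I)^{-1}}\le3\sqrt d\qquad\text{for all }t\le T.\tag{14}$$

For both algorithms we will find a deterministic $\lambda$ such that, with probability tending to one,
$$\lambda_{\min}(\Lambda)\ge c\lambda,\qquad \operatorname{Tr}(P\Lambda)\le Cd\lambda,\qquad d\ll\lambda\ll\frac{T}{d\log T}.\tag{15}$$
We first derive the consequences of (15).

Take squared $\Lambda^{-1}$-norms in $(e^\top x_t)e=x_t-Px_t$ and sum over $t$. This gives
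$$\left(T-\operatorname{Tr}(P\Lambda)\right)e^\top\Lambda^{-1}e\le2d+\frac{2\operatorname{Tr}(P\Lambda)}{\lambda_{\min}(\Lambda)},$$
so $e^\top\Lambda^{-1}e=O_p(d/T)$. Moreover,
$$\frac{(d-1)^2}{\operatorname{Tr}(P\Lambda)}\le\operatorname{Tr}\Lambda^{-1}\le\frac{d}{\lambda_{\min}(\Lambda)}.\tag{16}$$

We have $\epsilon=o_p(1)$, so $\rho\sim1$ and $\tau$ is of order $d/\lambda$. Hence $N\ge\tau^2/(d\|G\|^2)\ge cd$ with probability tending to one, and Theorem 2 applies. By (13) and the angle condition,
$$\chi^2\ell=O_p(d\lambda\log T/T)=o_p(1).$$
This proves the asserted normality, with
$$\widehat s^{\,2}\sim\nu^\top\Lambda^{-1}\nu\sim|P\nu|^2\operatorname{Tr}\Lambda^{-1}/d.\tag{17}$$
Finally, $d\,e^\top\Lambda^{-1}e=o_p(\operatorname{Tr}\Lambda^{-1})$. By Proposition 1, the least squares statistic is an asymptotically standard normal variable plus
$$-(1+o_p(1))\,\frac{\nu^\top e}{|P\nu|}\,\frac{\sqrt{d\operatorname{Tr}\Lambda^{-1}}}{r}.\tag{18}$$

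### C.2 LinUCB

We work on the event (14). The $o(1)$ terms in Steps 1–3 are deterministic and uniform in the time index. We compare the minimum, a geometric mean and an arithmetic mean of the eigenvalues:
$$u_t=\lambda_{\min}(V_t),\qquad \Gamma_t=(\det V_t)^{1/d},\qquad A_t=\frac{\operatorname{Tr}(PV_t)}{d-1}.$$
All three are nondecreasing. Hadamard's inequality gives $\det V_t\le(1+T)A_t^{d-1}$. Since $d\gg\log T$,
$$u_t\le\Gamma_t\le(1+o(1))A_t.\tag{19}$$

**Step 1: the optimistic parameter.** Put $\widehat b_t=V_t^{-1}\theta_t$. The action is $x_{t+1}=b_t/|b_t|$, where $b_t$ maximizes $|b|$ subject to $\|b-\widehat b_t\|_{V_t}\le\gamma$. The constraint is active, and $b_t=\mu V_t(b_t-\widehat b_t)$ for a multiplier $\mu$.

Every $b$ on the boundary satisfies
$$0\le|b_t|^2-|b|^2=(b-b_t)^\top(\mu V_t-I)(b-b_t).$$
The lines spanned by these chords are dense, so $\mu\ge1/u_t$. This is the usual trust-region condition (Moré and Sorensen, 1983). Consequently,
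$$\omega_t:=\|x_{t+1}\|_{V_t^{-1}}=\frac{\mu\gamma}{|b_t|}\ge\frac{\gamma}{u_t|b_t|}.\tag{20}$$

Since $\Lambda_t+\kappa I\preceq(1+\kappa/u_t)V_t$, inequality (14) gives
$$|b_t-\beta|\le\frac{\gamma+r+3\sqrt{d(1+\kappa/u_t)}}{\sqrt{u_t}}.\tag{21}$$
We also have the elementary bounds $|Px_{t+1}|\le|b_t-\beta|/r$ and $|x_{t+1}-e|\le2|b_t-\beta|/r$.

**Step 2: the initial rounds.** Because $\kappa\asymp d\ll\gamma^2$, equations (20) and (21) imply
$$\omega_t\ge\frac{c\gamma}{u_t+\gamma^2},\qquad |x_{t+1}-e|^2\le\frac{C\gamma^2}{u_t+\gamma^2}.$$
The second inequality is trivial when $u_t\le\gamma^2$.

We have $\det V_{t+1}=(1+\omega_t^2)\det V_t$ and $\omega_t\le1$. Therefore $\sum_{t<T}\omega_t^2\le2d\log(1+T)$. Monotonicity of $u_t$ then gives
$$u_t+\gamma^2\ge c\gamma\sqrt{\frac{t+1}{d\log T}}.$$
Choose an integer $t_0$ with $\gamma^2d\log T\ll t_0\ll T/\log T$. It follows that
$$u_{t_0}\gg\gamma^2,\qquad \sum_{t\le t_0}|x_t-e|^2\le C\gamma\sqrt{dt_0\log T}=o(d\lambda),\qquad A_{t_0}=o(\lambda).\tag{22}$$

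**Step 3: the three quantities agree.** For $t\ge t_0$, equation (21) gives $|b_t-\beta|\le(1+o(1))\gamma/\sqrt{u_t}=o(1)$. Also $\omega_t^2\le1/u_t=o(1)$. Put $q=\gamma^2/(r^2d)$, so that $\lambda^2=2qT$. Then
$$\log\frac{\Gamma_{t+1}}{\Gamma_t}\ge(1-o(1))\frac q{u_t^2},\qquad A_{t+1}-A_t\le(1+o(1))\frac q{u_t}.\tag{23}$$
The first inequality and $u_t\le\Gamma_t$ give $\Gamma_{t+1}^2-\Gamma_t^2\ge(2-o(1))q$. Thus $\Gamma_T\ge(1-o(1))\lambda$.

For $t_0\le t<n\le T$, the two inequalities in (23) combine to give
$$A_{t+1}-A_t\le(1+o(1))\,u_t\log\frac{\Gamma_{t+1}}{\Gamma_t}\le(1+o(1))\int_{\Gamma_t}^{\Gamma_{t+1}}\min(1,u_n/y)\,dy .$$
Sum over $t$ and extend the integral down to zero. With $\phi(y)=y(1-\log y)$, we obtain
$$A_n-A_{t_0}\le(1+o(1))\,\Gamma_n\,\phi(u_n/\Gamma_n).\tag{24}$$
The function $\phi$ increases strictly on $(0,1]$, and $\phi(1)=1$.

By (22), we can choose a deterministic $\lambda_0$ with $A_{t_0}\ll\lambda_0\ll\lambda$. Whenever $A_n\ge\lambda_0$, equations (19) and (24) force
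$$u_n\sim\Gamma_n\sim A_n .$$
For such $n$, the second inequality in (23) gives $A_{n+1}^2-A_n^2\le(2+o(1))q$. Each increment of $A_n$ is at most one. Hence $A_T^2\le(\lambda_0+1)^2+(1+o(1))\lambda^2$.

Combining this with the lower bound on $\Gamma_T$ proves
$$\lambda_{\min}(\Lambda)\sim\lambda,\qquad \operatorname{Tr}(P\Lambda)\sim d\lambda .$$

**Step 4: conclusions.** Condition (15) holds, and (16) gives $\operatorname{Tr}\Lambda^{-1}\sim d/\lambda$. Equations (17) and (18) give the stated variance and (3).

The regret equals $\frac r2\sum_t|x_t-e|^2$. For $t>t_0$ we have $|x_t-e|^2=(1+o(1))|Px_t|^2$. By (22), the regret is therefore asymptotic to $rd\lambda/2=\gamma\sqrt{dT/2}$.

The event (14) fails with probability at most $1/T$, and $\operatorname{Tr}\Lambda=T$. So $\mathbb E\operatorname{Tr}(P\Lambda)\sim d\lambda=o(T)$. Isotropy then gives
$$\bar\Lambda=(1+o(1))\,T\,ee^\top+(1+o(1))\,\lambda P,$$
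and hence $\nu^\top\bar\Lambda^{-1}\nu\sim|P\nu|^2/\lambda$.

To verify stability, take $w=\bar\Lambda^{-1}\nu$ and define
$$p_1=\frac{\nu^\top\Lambda^{-1}\nu}{\nu^\top w},\qquad p_2=\frac{w^\top\Lambda w}{\nu^\top w}.$$
Expanding the square and using Cauchy–Schwarz gives
$$\frac{\|\Lambda^{-1}\nu-w\|_\Lambda^2}{\nu^\top w}=p_1+p_2-2,\qquad p_1p_2\ge1.\tag{25}$$
We have shown that $p_1\sim1$, so $p_2\ge1-o_p(1)$. Since $p_2\ge0$ and $\mathbb Ep_2=1$, it follows that $p_2\sim1$. This completes part (a). ∎

### C.3 Thompson sampling

Now $u_t=\lambda_{\min}(V_t)\ge d$. By (14) and a Gaussian union bound for the posterior draws, with probability tending to one we have $\|b_t-\beta\|_{V_t}\le C\sqrt d$ for all $t<T$. On this event,
$$|b_t|\le C,\qquad |Px_{t+1}|^2\le Cd/u_t.\tag{26}$$

Let $W_t=\exp(-V_t)$ and $\Phi_t=\operatorname{Tr}W_t$. The Golden–Thompson inequality $\operatorname{Tr}\exp(A+B)\le\operatorname{Tr}(\exp A\,\exp B)$ for symmetric matrices gives
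$$\Phi_{t+1}\le\Phi_t-\tfrac12x_{t+1}^\top W_tx_{t+1}.$$
Eigenvalues of $V_t$ above $2u_t$ contribute at most $d\exp(-u_t)\Phi_t\le\Phi_t/2$ to $\Phi_t$. So, given the past, $X_t=b_t^\top W_tb_t$ has mean at least
$$\operatorname{Tr}(W_tV_t^{-1})\ge\Phi_t/(4u_t).$$
Being the squared norm of a Gaussian vector, $X_t$ has second moment at most three times its squared mean. By the Paley–Zygmund inequality, $X_t\ge\Phi_t/(8u_t)$ with conditional probability at least $1/12$. Call such a round successful.

By Azuma's inequality and a union bound, with probability tending to one there are at least $t/24$ successes among the first $t$ rounds, for every $d\le t\le T$. The quantity $-\log\Phi_t$ starts at $d-\log d\ge0$ and never decreases. On (26), a success at time $j$ increases it by at least $c/u_j$. Therefore
$$u_t\ge-\log\Phi_t\ge ct/u_t .$$
Thus $u_t\ge c\sqrt{t+1}$ for $t\ge d$. The same bound holds for $t<d$ because $u_t\ge d$.

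Summing (26) gives $\operatorname{Tr}(P\Lambda)\le Cd\sqrt T$, and $\lambda_{\min}(\Lambda)=u_T-d\ge c\sqrt T$. So (15) holds with $\lambda=\sqrt T$. Section C.1 now proves part (b). ∎

## D Efficiency theory

*Proof of Theorem 4.* Normalize $|\nu|=1$. Let $\Omega=\{C_0^{-1}aI\preceq\Lambda\preceq C_0aI\}$, let $\mathbb E_\Omega$ denote expectation given $\Omega$, and put $\epsilon_0=d/(r^2a)\to0$.

For a deterministic $v$, stop the martingale $v^\top S_t$ before $v^\top\Lambda_tv$ exceeds $C_0a|v|^2$. This does not change it on $\Omega$, so
$$\mathbb E_\Omega(v^\top S)^2\le Ca|v|^2.\tag{27}$$
Write $\zeta=e^\top S$.

**Step 1: splitting the stability error.** By (25), stability implies $\nu^\top\Lambda^{-1}\nu\sim\nu^\top w\sim w^\top\Lambda w$. Hence $\nu^\top w\asymp1/a$. Since $\|G-\Lambda^{-1}\|\le C\epsilon_0/a$ on $\Omega$, stability also gives $|G\nu-w|=o_p(1/a)$.

By isotropy, $\bar G=\mathbb E_\Omega G$ has the form $g_1ee^\top+g_2P$. Likewise,
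$$a^2\,\mathbb E_\Omega(G-\bar G)^2=\delta_1^2ee^\top+\delta_2^2P$$
for some $\delta_1,\delta_2\ge0$. The matrix $aG$ is bounded on $\Omega$, so bounded convergence yields
$$a|\bar G\nu-w|\to0,\qquad (\nu^\top e)^2\delta_1^2+|P\nu|^2\delta_2^2\to0.\tag{28}$$
With $M=G-g_2I$, the definitions give
$$a^2\,\mathbb E_\Omega\left[|PGe|^2+(G_{ee}-g_1)^2\right]=\delta_1^2,\qquad a^2\,\mathbb E_\Omega\|PM\|_F^2=(d-1)\delta_2^2.\tag{29}$$

**Step 2: integration by parts on the sphere.** Draw the parameter uniformly from the sphere of radius $r$, keeping $\kappa$ and $g_2$ fixed. Jointly invariant functions of the data and parameter keep their distributions. By (1), the posterior density on the sphere is proportional to $\exp(-U)$, where $U(b)=\frac12b^\top\Lambda b-\theta^\top b$.

For a smooth function $f$ on the sphere, let $\mathcal Lf=\Delta f-\langle\nabla U,\nabla f\rangle$, with all derivatives intrinsic. The integrated Bochner formula (Bakry et al., 2014) states that, under the density proportional to $\exp(-U)$,
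$$\int(\mathcal Lf)^2=\int\left\{\|\nabla^2f\|_F^2+(\operatorname{Ric}+\nabla^2U)(\nabla f,\nabla f)\right\}.$$
At the point $\beta$, we have $\nabla U=-PS$ and
$$\operatorname{Ric}+\nabla^2U=P\Lambda P+\left(\frac{d-2}{r^2}+\frac\zeta r\right)P .$$

We use the formula conditionally on $D$, so $f$ may depend on the data. The event $\Omega$ depends on $D$ alone. Therefore
$$\mathbb E_\Omega(\mathcal Lf)^2\le\mathbb E_\Omega\left[\|\nabla^2f\|_F^2+\left(Ca+|\zeta|/r\right)|\nabla f|^2\right].\tag{30}$$
In the next two steps, the resulting integrands are jointly invariant. The bounds thus hold at the original fixed $\beta$. By (27), $\mathbb E_\Omega|\zeta|/(ra)\le C\sqrt{\epsilon_0}$.

**Step 3: the signal direction.** Take $f(b)=\frac12b^\top Gb$. At $\beta$,
$$\nabla f=rPGe,\qquad \nabla^2f=PGP-G_{ee}P .$$
Since $\beta^\top GS=\beta^\top(m-\beta)+dG_{ee}$,
$$\mathcal Lf=\tau-dG_{ee}+\beta^\top GS-rG_{ee}\zeta=R-rG_{ee}\zeta .$$
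On $\Omega$ we have $\|\nabla^2f\|_F^2\le Cd/a^2$ and $a|PGe|\le C$. Equations (29) and (30) give
$$a\,\mathbb E_\Omega(R/r-G_{ee}\zeta)^2\le C\left(\delta_1^2+\sqrt{\epsilon_0}\right).$$
Using (27) and (29) once more,
$$R/r=g_1\zeta+O_p\left((\delta_1+\epsilon_0^{1/4})/\sqrt a\right).\tag{31}$$

**Step 4: the orthogonal directions.** Take $f_j(b)=(Mb)_j$ for $j\le d$, and put $\Xi=PS-(d-1)e/r$. At $\beta$ we have $\mathcal Lf_j=(M\Xi)_j$ and
$$\sum_j|\nabla f_j|^2=\|PM\|_F^2,\qquad \sum_j\|\nabla^2f_j\|_F^2=\frac{(d-1)|Me|^2}{r^2}.$$
On $\Omega$ we have $\|M\|\le C/a$. Summing (30) over $j$ gives
$$\frac ad\,\mathbb E_\Omega|M\Xi|^2\le C\left(\delta_2^2+\sqrt{\epsilon_0}\right).$$

Since $S-\kappa\beta=\Xi+(\zeta-1/r)e$,
$$Pm-g_2PS=PM\Xi+(\zeta-1/r)PMe .$$
The last term has norm $O_p(\delta_2\sqrt{d/a})$, by (27) and (29). Applying (6) to the left side yields
$$\nu^\top Pm=g_2\nu^\top PS+O_p\left(|P\nu|(\delta_2+\epsilon_0^{1/4})/\sqrt a\right).\tag{32}$$

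**Step 5: conclusion.** By (5), $\rho(\widetilde\Psi_\kappa-\Psi)=\nu^\top Pm+(\nu^\top e)R/r$. Equations (28), (31) and (32) show that this equals $\nu^\top\bar GS+o_p(a^{-1/2})$. By (27) and (28), we may replace $\bar G\nu$ by $w$. Also $\rho\sim1$.

Take $L=C_0a$, so that $\ell=O(\log(1/\epsilon_0))$. Lemma 1 gives $|Q|+|R|=O_p(r\sqrt{\ell/a})=o_p(r^2)$. Lemma 2 then gives
$$\widehat s^{\,2}\sim s_\kappa^2\sim\nu^\top w,\qquad \widetilde\Psi-\widetilde\Psi_\kappa=O_p\left(\epsilon_0\sqrt{\ell/a}\right)=o_p(a^{-1/2}).$$
This proves the expansion.

It remains to prove normality. Stop the martingale $w^\top S_t/\sqrt{\nu^\top w}$ before the sum of its conditional variances exceeds $2$. Call its final value $Z$ and that sum $v$. With probability tending to one no stopping occurs, and $v\sim1$. Conditional Gaussianity gives $\mathbb E\exp(iyZ+y^2v/2)=1$ for every real $y$. By bounded convergence, $\mathbb E\exp(iyZ)\to\exp(-y^2/2)$. ∎

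## E Gaussian contexts

Write $z_{t1},\dots,z_{tK}$ for the candidates in round $t$. We use three standard results (Vershynin, 2018).

1. An $n\times d$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt d+y$, except with probability $\exp(-y^2/2)$.
2. The empirical second moment of $T$ i.i.d. vectors with bounded sub-Gaussian norm is consistent in operator norm when $d=o(T)$.
3. Empirical frequencies over a class of VC dimension $v$ are uniformly within $C\sqrt{v/T}+o_p(1)$ of their means.

Under any policy, $\Lambda\preceq\sum_{t,j}z_{tj}z_{tj}^\top$. For a unit vector $v$, we also have $v^\top\Lambda v\ge\sum_t\mathbf 1\{\min_j|v^\top z_{tj}|\ge1\}$. These events have a fixed positive probability and form a class of VC dimension $O(d)$. Thus, with probability tending to one,
$$\|\Lambda\|\le C(T+d),\qquad\text{and}\qquad \lambda_{\min}(\Lambda)\ge c_1T\ \text{ if }d\le c_2T,\tag{33}$$
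for constants depending on $K$. We may take $L=2KT$, so $\ell\asymp\log(3+T/d)$.

*Proof of Theorem 5(a).* Let $z_t^*$ maximize $\beta^\top z_{tj}$. Its second moment is $\Sigma_*=c_Kee^\top+P$. Its component along $e$ is a maximum of $K$ normals, and its orthogonal component is an independent Gaussian vector. By result 2, $T^{-1}\sum_tz_t^*z_t^{*\top}-\Sigma_*$ has norm $o_p(1)$.

Let $p$ be the expected fraction of rounds with $x_t\ne z_t^*$. For every $\eta>0$, $p$ is at most the probability that the two best mean rewards are within $\eta$, plus the expected regret divided by $\eta T$. Hence $p\to0$.

Apply result 1 with a union bound over sets of $\lfloor\eta T\rfloor$ rounds. With probability tending to one, the candidates in any such set have a Gram matrix of norm at most $C(d+\eta T\log(3/\eta))$. Letting $\eta\downarrow0$ shows that
$$\|\Lambda/T-\Sigma_*\|=o_p(1).$$
Cauchy–Schwarz also gives $\|\bar\Lambda/T-\Sigma_*\|\le K\sqrt{3p}\to0$.

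Theorem 4 therefore applies with $a=T$ and $w=\bar\Lambda^{-1}\nu$. Finally,
$$\operatorname{Tr}\Lambda^{-1}-d\,e^\top\Lambda^{-1}e=\frac{d-1}T\left(1-c_K^{-1}\right)+o_p(d/T).$$
Proposition 1 and Step 5 of Appendix D give the bias. ∎

*Proof of Theorem 5(b).* For small enough $c$, equation (33) gives $\lambda_{\min}(\Lambda)\ge6\kappa$ and a bounded condition number. Hence $\rho\ge6/7$, $N\asymp d\gg\ell$ and $\chi=O_p(|\nu^\top e|)$. Theorem 2 applies. ∎

*Proof of Theorem 5(c).* Now $\ell=O(1)$. By (33), all eigenvalues of $G$ are of order $1/d$. Again $N\asymp d$ and $\chi=O_p(|\nu^\top e|)$.

With probability tending to one, $\operatorname{Tr}\Lambda\ge\sum_t\min_j|z_{tj}|^2\ge Td/2$. Therefore $\rho\gtrsim T/d$. It follows that $\rho^2N/\ell\gtrsim T^2/d\to\infty$ and $\chi^2\ell/\rho=o_p(1)$. Theorem 2 completes the proof. ∎
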